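# Folding the Optimal Smoother: A Real-Time Virtual Gyroscope within a Factor Two of Optimal at All Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redundant gyroscopes are usually merged with weights tuned to one range of time-scales, and the resulting virtual gyroscope can be arbitrarily far from optimal at the others. We show that this choice of scale is unnecessary. Take the optimal offline combination, which uses past and future measurements, and fold its future coefficients onto the past. For every mixture of white, Gauss–Markov, flicker and random walk errors, with arbitrary correlations between sensors, the resulting real-time filter has at most twice the optimal error spectrum at every frequency. The factor two is best possible. When quantization noise is added, the best possible factor is $4+2\sqrt2$. With no error model at all, one real-time filter still matches, at every scale and up to an absolute constant, the weights tuned to that scale. Finally, a filter learned from one Gaussian calibration record attains a factor arbitrarily close to two at all scales up to order $T/(p+\log T)$, where $T$ is the record length and $p$ the number of sensors.

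**Index Terms.** Virtual Gyroscopes, Wavelet Variance, Allan Variance, Complementary Filters, Competitive Ratio, Clock Ensembles.

## I. Introduction

An array of inexpensive gyroscopes measures the same angular velocity several times, and its members rarely rank in the same order at all time-scales. One may have little white noise and an unstable bias, another the reverse. A navigation system would like to inherit the best behaviour of the array at each scale, without waiting for future measurements.

Vaccaro and Zaki [1] choose constant weights that minimize the random walk component of the combined signal. Zhang, Cucci, Molinari and Guerrier [2] remove the parametric model. Their Scale-wise Variance Optimization (SVO) minimizes a weighted sum of wavelet variances (WV), with scale weights supplied by the user. Their experiments show the resulting conflict: a gain at long scales is paid for at short ones. This raises the question of how much of the conflict is unavoidable.

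Timekeeping faces the same question. Greenhall [3] supplements the Kalman time scale with weights that improve its short-term stability, and Percival and Senior [4] weight clocks separately at each wavelet level. Ishizaki et al. [5] and Dey et al. [6] derive optimal short-term and long-term weights for independent clocks, and [5] balances the two by feedback. Offline, it is classical that frequency-dependent weights remove the conflict [7]. In real time, regret-optimal filtering and competitive control [8], [9] compute the loss against a clairvoyant benchmark for one given state-space model. A factor two between filtering and smoothing is also familiar for the total error variance of a reversible Markov state, through the two-filter formula [10]. To our knowledge, none of these works bounds the loss of one real-time combination at all scales and uniformly over arrays.

This work gives such bounds and determines the best constants for the standard error models. The main construction reflects the record about its last sample. Reflection is a common boundary device in wavelet and stability analysis [11], [12]. What is new is that, applied to the optimal offline filter, it attains the best possible worst-case guarantee, frequency by frequency. The proofs were suggested by the problem of extending Sobolev functions from a half-line with least norm [13].

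Section II defines the filter. Section III proves the factor two, its counterpart with quantization noise, and the model-free bound. Section IV constructs the filter from data. Section V gives the lower bounds, and Section VI concludes.

## II. Combination of Gyroscope Signals across Scales

Let $X_t=\delta_t\mathbf 1+E_t\in\mathbb R^p$ be the measurements, where $\delta_t$ is an arbitrary angular velocity and $E_t$ is the error. We consider virtual signals
$$Y_t=\sum_k c_k^\top X_{t-k},\qquad c(z)=\sum_k c_kz^k,\qquad c_k\in\mathbb R^p .$$
A filter is *admissible* if $\mathbf 1^\top c(z)\equiv1$. It then reproduces every angular velocity without lag or attenuation, so that $Y_t-\delta_t$ depends only on the errors. Constant admissible filters are the weight vectors of [1], [2].

The filter has *latency* $d\ge0$ if $c_k=0$ for $k<-d$, and it is *real-time* if $d=0$. To allow coefficients that are not summable, we take this to mean that $z^dc(z)$ lies in the Smirnov class $\mathcal N^+$ of the unit disc. This class is an algebra that contains $H^\infty$ and is closed under division by polynomials with no zeros in the open disc. A member with boundary values in $L^2$ or $L^\infty$ lies in $H^2$ or $H^\infty$, respectively [14].

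On the unit circle we write
$$z=e^{-\mathrm i\theta},\quad u=|1+z|^2,\quad v=|1-z|^2,\quad \langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\theta .$$
For an integer scale $\tau\ge1$, the Haar filter is
$$H_\tau(z)=(1-z)G_\tau(z),\qquad G_\tau(z)=\frac1{2\tau}\Big(\frac{1-z^\tau}{1-z}\Big)^2 .$$
The WV $\nu_\tau^2(c)$ is the mean square of $H_\tau$ applied to $Y_t-\delta_t$. It is half the Allan variance, and level $j$ of [2] corresponds to $\tau=2^{j-1}$. Let $m_\tau$ be the minimum of $\nu_\tau^2$ over constant admissible filters. This is what the SVO achieves when all its weight is placed on scale $\tau$.

Suppose now that $E_t$ has a real, positive definite spectral density $S(\theta)$, meaning that its increments have mean zero and density $vS$. The virtual error then has density $s_c=c^*Sc$, and
$$\nu_\tau^2(c)=\langle |H_\tau|^2s_c\rangle. \tag{1}$$
The offline optimum [7] is
$$c_*=\frac{S^{-1}\mathbf 1}{\mathbf 1^\top S^{-1}\mathbf 1},\qquad s_*=\frac1{\mathbf 1^\top S^{-1}\mathbf 1}. \tag{2}$$
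Indeed, since $Sc_*=s_*\mathbf 1$, every admissible filter satisfies
$$s_c=s_*+(c-c_*)^*S(c-c_*). \tag{3}$$

Thus $c_*$ is optimal at all scales. However, its Fourier coefficients satisfy $b_k=b_{-k}$, so it uses the future as much as the past. We replace each unavailable sample $X_{t+d+k}$ by its mirror image $X_{t+d-k}$. This gives the *folded filter*
$$c^{(d)}(z)=\sum_{k\ge-d}b_kz^k+\sum_{k\ge1}b_{d+k}z^{k-d}. \tag{4}$$
It is admissible because $\mathbf 1^\top b_0=1$ and $\mathbf 1^\top b_k=0$ for $k\neq0$. In real time it reads
$$Y_t=b_0^\top X_t+2\sum_{k\ge1}b_k^\top X_{t-k}.$$

**Remark 1.** Filters in $\mathcal N^+$ are realizable in mean square. For every density below, $vS$ is bounded and has an integrable log-determinant. Write an admissible filter as $c=e_1+z^{-d}Wh$, where the columns of $W$ form a basis of $\mathbf 1^\perp$. Factor $vW^\top SW=\Phi^*\Phi$ with $\Phi$ outer [15]. If $\langle vs_c\rangle<\infty$, then $\Phi h\in H^2$, so $\Phi h$ is a limit of $\Phi$ times polynomials. The increments of the virtual error are therefore mean-square limits of those of finite admissible filters with the same latency.

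## III. Optimality Properties

We use two conditions.

**(C1)** The increments of $(E_t)$ are weakly stationary.

**(C2)** In addition, $(E_t)$ has spectral density
$$S(\theta)=\int\frac{dP(\phi)}{|1-\phi z|^2}. \tag{5}$$
Here $P$ is a finite measure with compact support in $(-1,1]$. Its values are real positive semidefinite matrices, and its total mass is positive definite.

Atoms at $0$, at $1$ and elsewhere give white noise, random walk and AR(1) components, each with an arbitrary covariance between sensors. Both simulation models of [2] are of this form. Continuous measures give flicker noise and every power law $v^{-\gamma}$ with $0<\gamma<1$. This follows from $|1-\phi z|^2=(1-\phi)^2+\phi v$ and $v^{-\gamma}=\pi^{-1}\sin(\pi\gamma)\int_0^\infty t^{-\gamma}(t+v)^{-1}dt$.

We first reduce an array to a family of scalar problems. Let $\mu$ be a finite measure on $[0,1]$ with real positive semidefinite values and positive definite total mass. Write $d\mu=\Sigma(x)^2\,d(\operatorname{tr}\mu)$ with $\Sigma(x)\succeq0$. On $\mathcal H=L^2(\operatorname{tr}\mu;\mathbb R^p)$, let $K$ be multiplication by $x$, let $M=I-K$, and let $Bf=\int\Sigma f\,d(\operatorname{tr}\mu)$. The map $B$ is onto $\mathbb R^p$ because $BB^\top=\mu([0,1])$. For $a_0,a_1>0$ and $D=a_0K+a_1M$,
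$$\int\frac{d\mu(x)}{a_0x+a_1(1-x)}=BD^{-1}B^\top. \tag{6}$$

Let $V=\{f:Bf\in\mathbb R\mathbf 1\}$, with orthogonal projection $\Pi$. Define $\ell\in V$ by $Bf=(\ell^\top f)\mathbf 1$ for $f\in V$. A subscript $V$ denotes compression to $V$. Take the polar decompositions $K^{1/2}|_V=O_0K_V^{1/2}$ and $M^{1/2}|_V=O_1M_V^{1/2}$, and put
$$U_0=O_0^\top K^{1/2},\qquad U_1=O_1^\top M^{1/2}.$$
Then
$$U_0|_V=K_V^{1/2},\qquad K_V^{1/2}U_0=\Pi K,\qquad \|U_0f\|\le\|K^{1/2}f\|, \tag{7}$$
and the same holds for $U_1$ and $M$. The range of $U_0$ is orthogonal to $\ker K_V$. We complexify these spaces when needed.

**Lemma 1.** *Let $S$ be the matrix (6).*

*(a) If a bounded map $R:\mathcal H\to V$ is the identity on $V$, then $\ell^\top R=c^\top B$ for a unique $c\in\mathbb C^p$. Moreover, $\mathbf 1^\top c=1$ and $c^*Sc=\|\ell^\top RD^{-1/2}\|^2$.*

*(b) The map $R_*=D_V^{-1}\Pi D$ corresponds to $c_*$. It satisfies $R_*D^{-1}R_*^\top=D_V^{-1}$, and $s_*=\ell^\top D_V^{-1}\ell$.*

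*(c) Let $g_0,g_1$ be continuous complex functions on $[0,1]$ with $g_0(x)\sqrt x+g_1(x)\sqrt{1-x}=1$. Then $R=g_0(K_V)U_0+g_1(K_V)U_1$ is the identity on $V$. If also*
$$\frac{|g_0(x)|^2}{a_0}+\frac{|g_1(x)|^2}{a_1}\le\frac{\kappa}{a_0x+a_1(1-x)}, \tag{8}$$
*then $\|w^\top RD^{-1/2}\|^2\le\kappa\,w^\top D_V^{-1}w$ for every real $w\in V$. In particular, $c^*Sc\le\kappa s_*$.*

*Proof.* (a) The functional $\ell^\top R$ vanishes on $\ker B\subset V$, so it factors uniquely through $B$. Evaluating it at an $f$ with $Bf=\mathbf 1$ gives $\mathbf 1^\top c=1$. The last identity follows from (6).

(b) The vector $c$ associated with $R_*$ satisfies $Sc=BD_V^{-1}\ell=(\ell^\top D_V^{-1}\ell)\mathbf 1$. Together with $\mathbf 1^\top c=1$, this gives (2). The remaining identity follows by multiplication.

(c) The first claim follows from (7). By (7) and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
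|w^\top Rf|&\le\|g_0(K_V)w\|\,\|K^{1/2}f\|+\|g_1(K_V)w\|\,\|M^{1/2}f\|\\
&\le\Big(\frac{\|g_0(K_V)w\|^2}{a_0}+\frac{\|g_1(K_V)w\|^2}{a_1}\Big)^{1/2}\|D^{1/2}f\|.
\end{aligned}
$$
Since $D_V=a_0K_V+a_1(I-K_V)$, the spectral theorem and (8) finish the proof. ∎

We can now state the main result.

**Theorem 1.** *Under (C2), $c_*$ is integrable, and $s_*=\int|1-\rho z|^{-2}dP_*(\rho)$ for a finite positive measure $P_*$ on the convex hull of the support of $P$. For every $d\ge0$, the folded filter has latency $d$, and for $0<|\theta|<\pi$,*
$$s_*(\theta)\le s_{c^{(d)}}(\theta)\le\int\frac{1+\rho^{2d}}{|1-\rho z|^2}\,dP_*(\rho)\le2s_*(\theta). \tag{9}$$
*If $P$ has finite support, the filter is rational and its coefficients decay geometrically.*

*Proof.* The map $x=(1-\phi)^2/\{2(1+\phi^2)\}$ is a decreasing bijection from $[-1,1]$ to $[0,1]$. Its inverse is
$$\rho(x)=\frac{\sqrt{1-x}-\sqrt x}{a(x)},\qquad a(x)=\sqrt x+\sqrt{1-x}\ge1 .$$
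Since $ux+v(1-x)=2|1-\phi z|^2/(1+\phi^2)$, the density (5) has the form (6) with $(a_0,a_1)=(u,v)$. The measure $\mu$ is the image of $2\,dP/(1+\phi^2)$. Put $\varrho=\rho(K_V)$. Its spectrum lies in the convex hull of the support of $P$.

*Step 1: a real-time filter with factor two.* For $|z|\le1$ and $z\ne\pm1$, define
$$L=(1+z)\sqrt x+(1-z)\sqrt{1-x}=a(x)\{1-\rho(x)z\},$$
and set $g_0=(1+z)/L$ and $g_1=(1-z)/L$. Lemma 1 gives maps $R(z)$ and vectors $c(z)$ that are analytic in the disc.

On the circle, $(1+z)\overline{(1-z)}$ is purely imaginary, so $|L|^2=ux+v(1-x)$. Hence (8) holds with equality for $\kappa=2$. Moreover,
$$\operatorname{Re}g_0=u\sqrt x/|L|^2,\qquad \operatorname{Re}g_1=v\sqrt{1-x}/|L|^2 .$$
By (7), $\operatorname{Re}R(z)=R_*$, and therefore $\operatorname{Re}c(z)=c_*$. The squared norm of a complex functional is the sum of those of its real and imaginary parts. Parts (b) and (c) of Lemma 1 thus give, for all real $w\in V$,
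$$\|w^\top\{\operatorname{Im}R(z)\}D^{-1/2}\|^2\le w^\top D_V^{-1}w. \tag{10}$$

*Step 2: this filter is the fold.* Expanding $g_0$ and $g_1$ gives
$$R(z)=R(0)+2z(I-z\varrho)^{-1}\Gamma,\qquad 2\Gamma=a(K_V)^{-1}\{(I+\varrho)U_0-(I-\varrho)U_1\}.$$
The map $\Gamma$ vanishes on $V$, because every $R(z)$ is the identity there. Its range is orthogonal to $\ker K_V=\ker(I-\varrho)$. Let $\mathcal E$ be the spectral measure of $\varrho$. Then $\ell^\top d\mathcal E\,\Gamma=d\beta^\top B$ defines a finite $\mathbb R^p$-valued measure $\beta$ carried by $(-1,1)$, and
$$c(z)=c(0)+\int\frac{2z}{1-\rho z}\,d\beta(\rho). \tag{11}$$

For $|\rho|<1$, the real part of the integrand on the circle is $\sum_{k\ne0}\rho^{|k|-1}z^k$. Its $L^1$ norm is at most $2/(1-|\rho|)$. It is also at most $2/|\rho|$, because $\rho$ times this function is a Poisson kernel minus one. The norm is therefore at most $4$.

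Fubini's theorem now shows that $c_*=\operatorname{Re}c$ is integrable, with $b_0=c(0)$ and $b_k=\int\rho^{k-1}d\beta$ for $k\ge1$. Hence $c=c^{(0)}$. These formulas also show that $(1-z)z^dc^{(d)}$ is bounded in the disc, so $c^{(d)}$ has latency $d$. If $P$ has finite support, then $\mathcal H$ is finite-dimensional and $\beta$ consists of finitely many atoms in $(-1,1)$. This proves the last assertion of the theorem.

*Step 3: latency.* Summing the geometric series in (4) gives, on the circle,
$$c^{(d)}-c_*=z^{-d}\int\rho^d\Big(\frac z{1-\rho z}-\frac{\bar z}{1-\rho\bar z}\Big)d\beta(\rho).$$
Equivalently, $(c^{(d)}-c_*)^\top B=\mathrm iz^{-d}(\varrho^d\ell)^\top\operatorname{Im}R(z)$. By (3), (6) and (10),
$$s_*\le s_{c^{(d)}}\le\ell^\top(I+\varrho^{2d})D_V^{-1}\ell .$$
Let $P_*$ be the spectral measure of $\varrho$ at the vector $a(K_V)^{-1}\ell$. Since $|L|^2=a^2|1-\rho z|^2$, we obtain both the representation of $s_*$ and (9). ∎

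**Corollary 1.** *Under (C2), $\nu_\tau^2(c^{(0)})\le2\nu_\tau^2(c_*)\le2m_\tau$ for every $\tau\ge1$.*

*Proof.* Insert (9) and (3) into (1). ∎

**Remark 2.** Because (9) holds at each frequency, the factor two applies to the variance of every linear functional of the error. This includes the contribution of the gyroscopes to any fixed linear navigation filter. Inequality (9) also quantifies the value of waiting: a mode of the offline error with pole $\rho$ contributes a relative excess of at most $\rho^{2d}$.

The standard error model also contains quantization noise, whose density is proportional to $v$. A third-order pair $g_0,g_1$ handles it.

**Theorem 2.** *Let $S=vQ+\int|1-\phi z|^{-2}dP(\phi)$, where $Q$ is real positive semidefinite. Let $P$ be as in (C2), except that only $Q+P((-1,1])$ need be positive definite. Then some admissible real-time filter satisfies*
$$s_c(\theta)\le(4+2\sqrt2)\,s_*(\theta),\qquad 0<|\theta|<\pi .$$

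*Proof.* Put $\lambda=(1-z)/(1+z)$ and, on the circle, $y=|\lambda|^2=v/u$. Then
$$\frac{S}{y(1+y)}=\frac{4Q}{(1+y)^2}+\int\frac{dP(\phi)}{y\{(1-\phi)^2+(1+\phi)^2y\}}.$$
For $a,b>0$ we have the elementary integrals
$$\frac1{(1+y)^2}=\frac4\pi\int_0^\infty\frac{t^2\,dt}{(1+t^2)^2(t^2+y^2)},\qquad \frac1{y(a+by)}=\frac2\pi\int_0^\infty\frac{a\,dt}{(a^2+b^2t^2)(t^2+y^2)}.$$
The term with $\phi=1$ corresponds to an atom at $t=0$. Substituting $x=t^2/(1+t^2)$ puts $S/\{y(1+y)\}$ in the form (6), with $(a_0,a_1)=(1,y^2)$. The total mass of $\mu$ is $S(\pi/2)/2$, which is finite and positive definite. The scalar factor $y(1+y)$ does not affect $s_c/s_*$.

Let $\xi=x^{1/4}$, $\eta=\lambda(1-x)^{1/4}$ and $\gamma=1+\sqrt2$. Define
$$\Lambda=(\xi+\eta)(\xi^2+\sqrt2\,\xi\eta+\eta^2)=\xi^2(\xi+\gamma\eta)+\eta^2(\gamma\xi+\eta),$$
$$g_0=(\xi+\gamma\eta)/\Lambda,\qquad g_1=\lambda^2(\gamma\xi+\eta)/\Lambda .$$
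Then $g_0\sqrt x+g_1\sqrt{1-x}=1$.

For $\operatorname{Re}\lambda\ge0$, homogeneity shows that $|\Lambda|$ is at least a positive constant times $(\xi+|\eta|)^3$. Also $\xi+|\eta|\ge\min(1,|\lambda|)$. Thus $g_0$ and $g_1$ are analytic in $z$ and are $O(|\lambda|^2+|\lambda|^{-2})$, uniformly in $x$. The admissible filter given by Lemma 1 therefore satisfies $(1-z^2)^2c\in H^\infty$. It has real coefficients and is real-time.

On the circle $\eta$ is purely imaginary, so $|\Lambda|^2=(\xi^2+|\eta|^2)(\xi^4+|\eta|^4)$. Consequently,
$$|g_0|^2+\frac{|g_1|^2}{y^2}=\frac{1+\gamma^2}{x+y^2(1-x)}.$$
This is (8) with $\kappa=1+\gamma^2=4+2\sqrt2$. ∎

Some assumption is needed to compete with the offline optimum. Take $E_t=(\xi_t,\ \xi_t+\xi_{t-1})^\top$ with unit white noise $\xi_t$. One future sample removes the error entirely, whereas every real-time error contains the new innovation $\xi_t$ and has $\nu_1^2\ge1/4$.

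The curve $m_\tau$, on the other hand, can be matched with no model. The next theorem allows resonances, periodic errors, linear drifts and delays between sensors.

**Theorem 3.** *There is an absolute constant $\kappa_0$ with the following property. Under (C1), for every $N$ such that $m_1,\dots,m_N>0$, some admissible real-time filter with finitely many coefficients satisfies*
$$\nu_\tau^2(c)\le\kappa_0\,m_\tau,\qquad\tau=1,\dots,N .$$

We use Carleson's corona theorem in the form due to Rosenblum and Tolokonnikov [16], [17]. Suppose $F_1,\dots,F_N\in H^\infty$ satisfy $0<\delta^2\le\sum|F_\tau|^2\le1$ in the disc. Then there are $h_\tau\in H^\infty$ with $\sum F_\tau h_\tau=1$ and $\sum|h_\tau|^2\le C(\delta)$, where $C(\delta)$ does not depend on $N$.

*Proof.* Under (C1) there is a positive semidefinite matrix measure $\mathcal F$ such that $\nu_\tau^2(c)=\int|G_\tau|^2c^*d\mathcal F\,c$ for finite filters. Let $c_{[\tau]}$ be a constant filter attaining $m_\tau$.

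Fix a probability vector $\omega$ and put $f_\tau=(\omega_\tau/m_\tau)^{1/2}G_\tau$. By the Fejér–Riesz theorem, $\sum|f_\tau|^2=|\psi|^2$ on the circle, for a real polynomial $\psi$ with no zeros in the open disc. The rational functions $F_\tau=f_\tau/\psi$ are bounded on the circle. They therefore have no poles in the closed disc, and $\sum|F_\tau|^2\le1$ there.

For a lower bound, let $|z|<1=|\zeta|$. Then
$$|1-\zeta^\tau|\le|1-z^\tau|+|\zeta-z|\frac{1-|z|^\tau}{1-|z|}\le\frac{2|\zeta-z|}{1-|z|}\,|1-z^\tau| .$$
The factor on the right does not depend on $\tau$. The Poisson average at $z$ of $\log|\zeta-z|$ is $\log(1-|z|^2)$. Applying the Poisson formula to $\log|(1-z)^2\psi(z)|^2$ therefore gives
$$|\psi(z)|^2\le\{2(1+|z|)\}^4\sum_\tau|f_\tau(z)|^2\le256\sum_\tau|f_\tau(z)|^2 .$$
So the corona theorem applies with $\delta=1/16$.

Averaging $h_\tau(z)$ with $\overline{h_\tau(\bar z)}$ makes its coefficients real. Next replace $h_\tau(z)$ by $h_\tau(rz)/\sum_\sigma F_\sigma(z)h_\sigma(rz)$. The denominator tends uniformly to $1$ as $r\uparrow1$. We may thus assume that the $h_\tau$ are analytic on the closed disc, with $\sum|h_\tau|^2\le C_1:=C(1/16)+1$.

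The filter $c=\sum_\tau F_\tau h_\tau c_{[\tau]}$ is admissible, and $\psi c=\sum_\tau h_\tau f_\tau c_{[\tau]}$. By the Cauchy–Schwarz inequality,
$$\sum_\tau\omega_\tau\frac{\nu_\tau^2(c)}{m_\tau}=\int|\psi|^2c^*d\mathcal F\,c\le C_1\sum_\tau\int|f_\tau|^2c_{[\tau]}^\top d\mathcal F\,c_{[\tau]}=C_1 .$$
The Taylor polynomials of $c$ are admissible and converge uniformly. Hence, for every $\omega$, the infimum of the left side over finite admissible real-time filters is at most $C_1$.

Finally, consider the set of vectors that dominate $(\nu_\tau^2(c)/m_\tau)_{\tau\le N}$ for some such filter. This set is convex. If it missed $(-\infty,C_1+1)^N$, a separating hyperplane would give an $\omega$ for which the infimum is at least $C_1+1$. So $\kappa_0=C_1+1$ works. ∎

**Remark 3.** The constant obtained here is large. For a given array and filter length, the best value of $\max_\tau\nu_\tau^2(c)/m_\tau$ is the solution of a convex quadratically constrained program.

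## IV. Filter Computation

If $P$ has $n$ atoms, the measure $\beta$ in (11) has at most $\dim V=np-p+1$ atoms, with locations $\rho_j$ and masses $\beta_j$. The real-time folded filter is then the stable recursion
$$Y_t=b_0^\top X_t+2\sum_j y_{j,t},\qquad y_{j,t}=\rho_jy_{j,t-1}+\beta_j^\top X_{t-1}.$$

In practice $P$ is unknown. As in [2], we observe a calibration record $X_0,\dots,X_T$ at constant angular velocity, and we write $\Delta_t=X_t-X_{t-1}$. We add one condition.

**(C3)** The measure $P$ is supported in $[0,1]$, and $(\Delta_t)$ is Gaussian.

Then $S=Z(v)$, where $Z(v)=\int\{(1-\phi)^2+\phi v\}^{-1}dP(\phi)$. Let $\mathcal Z$ be the cone of all such functions. Its members satisfy
$$Z(v')\preceq Z(v)\preceq(v'/v)Z(v'),\qquad 0<v\le v'. \tag{12}$$
Minimizing over admissible vectors shows that $s_*$, written as a function $\sigma(v)$, satisfies (12) as well.

For $\varepsilon\in(0,1/10]$, $\alpha\in(0,1)$ and an absolute constant $A$, put
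$$\tau_{\max}=\frac{\varepsilon^4\,T}{A\{p+\log(T/\alpha)\}},\qquad v_0=(\varepsilon/\tau_{\max})^2 .$$
We assume $\tau_{\max}\ge1$.

**Algorithm 1.**

1. For each grid point $v_j=v_0(1+\varepsilon)^j\le4$, $j\ge0$, let $\theta_j\in(0,\pi]$ be its frequency and let $L_j=\lceil20/(\varepsilon\sqrt{v_j})\rceil$. Compute
$$W_{j,t}=\sqrt{2/L_j}\sum_{k=1}^{L_j-1}\sin(\pi k/L_j)\,e^{\mathrm ik\theta_j}\Delta_{t-k},\qquad t=L_j,\dots,T .$$
Let $\hat Z_j$ be the time average of $\operatorname{Re}(W_{j,t}W_{j,t}^*)/v_j$.
2. Find $\tilde Z\in\mathcal Z$ with finitely many atoms that satisfies the convex constraints $(1-\varepsilon)\tilde Z(v_j)\preceq\hat Z_j\preceq(1+\varepsilon)\tilde Z(v_j)$ for all $j$.
3. Set $Z^+(v)=(y/v)\tilde Z(y)$, where $y=v_0+(1-v_0/4)v$.
4. Return the real-time folded filter $\hat c$ of $Z^+$.

Step 3 protects the filter against frequencies too low to be observed.

**Theorem 4.** *There are absolute constants $A,A'$ such that, under (C2) and (C3), with probability at least $1-\alpha$, Algorithm 1 returns a stable filter satisfying*
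$$\nu_\tau^2(\hat c)\le(2+A'\varepsilon)\,\nu_\tau^2(c_*)\qquad\text{for all }\tau\le\tau_{\max}.$$
*Both sides are evaluated under the true error spectrum.*

*Proof.* The Appendix shows that, with probability at least $1-\alpha$,
$$(1-\varepsilon)Z(v_j)\preceq\hat Z_j\preceq(1+\varepsilon)Z(v_j)\quad\text{for all }j. \tag{13}$$
On this event Step 2 is feasible, because by Carathéodory's theorem a finite mixture agrees with $Z$ on the grid. Put $\gamma=(1+\varepsilon)^2/(1-\varepsilon)$. By (12) and (13), $\gamma^{-1}Z\preceq\tilde Z\preceq\gamma Z$ on $[v_0,4]$.

For $a,b\ge0$, not both zero,
$$\frac y{v(a+by)}=\frac1{a+bv_0}\Big\{\frac{v_0}v+\frac{a(1-v_0/4)}{a+by}\Big\}.$$
Each term on the right is a nonnegative multiple of $\{(1-\phi)^2+\phi v\}^{-1}$ for some $\phi\in[0,1]$. Thus $Z^+$ is a finite mixture in $\mathcal Z$, and Theorem 1 applies to it.

Since $\max(v,v_0)\le y\le\min(4,v+v_0)$, we have
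$$Z(v)\preceq(y/v)Z(y)\preceq\gamma Z^+(v)\preceq\gamma^2(y/v)Z(y).$$
Theorem 1 then gives
$$s_{\hat c}\le2\gamma^2(y/v)\sigma(y)\le2\gamma^2\{\sigma(v)+v_0\sigma(y)/v\}. \tag{14}$$

It remains to integrate the last term. Put $\sigma_\tau=\sigma(\tau^{-2})$. By (12),
$$\sigma(y)\le\sigma_\tau\Big\{1+\frac2{\tau^2(v+v_0)}\Big\}.$$
We also have $|G_\tau|\le\tau/2$, $\langle|G_\tau|^2\rangle\le\tau/4$ and $\langle(v+v_0)^{-1}\rangle\le1/(2\sqrt{v_0})$. For $\tau\le\tau_{\max}$, that is $\tau\sqrt{v_0}\le\varepsilon$, these bounds give
$$v_0\langle|G_\tau|^2\sigma(y)\rangle\le\sigma_\tau(v_0\tau+\sqrt{v_0})/4\le\varepsilon\sigma_\tau/(2\tau).$$
On $|\theta|\le1/\tau$ we have $\sigma(v)\ge\sigma_\tau$ and $|H_\tau|\ge2\tau|\theta|/\pi^2$. Hence $\nu_\tau^2(c_*)$ is at least a positive absolute constant times $\sigma_\tau/\tau$. Multiplying (14) by $|H_\tau|^2=v|G_\tau|^2$ and averaging proves the theorem. ∎

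The bound does not depend on the number of noise components, their correlation times or the conditioning of their covariances. The components themselves never have to be identified.

## V. Worst-Case Studies

Two arrays, each with two independent gyroscopes, show that the constants in Theorems 1 and 2 cannot be lowered.

### A. Case 1

Let one gyroscope have white noise and the other a random walk, so that $S=\operatorname{diag}(1,q/v)$. Write $q=(1-\rho)^2/\rho$ with $0<\rho<1$. Then
$$q+v=\frac{|1-\rho z|^2}{\rho},\qquad s_*=\frac{(1-\rho)^2}{|1-\rho z|^2},\qquad\langle s_*\rangle=\frac{1-\rho}{1+\rho}.$$
Here Theorem 1 gives the factor $1+\rho^{2d}$.

**Theorem 5.** *(a) For this array, every admissible filter of latency $d$ satisfies $\nu_\tau^2(c)\ge(1+\rho^{2d+1})\nu_\tau^2(c_*)$ at some dyadic scale $\tau$.*

*(b) If $q=1/N$, every constant admissible filter satisfies $\nu_\tau^2(c)\ge(N/12)\,m_\tau$ at $\tau=1$ or at $\tau=N$.*

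*Proof.* (a) The dyadic Haar filters satisfy $\sum_{j\ge0}|H_{2^j}|^2=1$ for $\theta\ne0$ [11]. It therefore suffices to show that $\langle s_c\rangle\ge(1+\rho^{2d+1})\langle s_*\rangle$, and we may assume $\langle s_c\rangle<\infty$.

Write the second entry of $c$ as $(1-z)h$. Then $s_c=|1-(1-z)h|^2+q|h|^2$, so $z^dh\in\mathcal N^+\cap L^2=H^2$. Completing the square gives
$$s_c-s_*=\frac1\rho\Big|(1-\rho z)h-\rho\,\frac{1-\bar z}{1-\rho\bar z}\Big|^2 .$$
For $k>d$, the expression inside the modulus has coefficient $(1-\rho)\rho^k$ at $z^{-k}$, whatever $h$ is. By Parseval's identity,
$$\langle s_c-s_*\rangle\ge\frac{(1-\rho)^2}\rho\sum_{k>d}\rho^{2k}=\rho^{2d+1}\langle s_*\rangle .$$

(b) For $c=(1-b,b)^\top$,
$$\nu_\tau^2(c)=\frac{(1-b)^2}{2\tau}+b^2q\,\frac{2\tau^2+1}{12\tau}.$$
In particular, $m_1\le q/4$ and $m_N\le1/(2N)$. If $|1-b|\ge1/2$, then $\nu_1^2/m_1\ge N/2$. Otherwise $|b|\ge1/2$, and $\nu_N^2/m_N\ge N/12$. ∎

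Letting $\rho\uparrow1$ in (a) shows that the factor two is sharp, already for dyadic wavelet variances. The dependence on latency in (9) is sharp in the same limit. Part (b) shows that constant weights, however they are tuned, can lose a factor proportional to the range of scales.

### B. Case 2

Let one gyroscope have quantization noise and the other a random walk, so that $S=\operatorname{diag}(v,\varepsilon^4/v)$.

**Theorem 6.** *If for every $\varepsilon>0$ some admissible real-time filter satisfies $s_c\le\kappa s_*$ almost everywhere, then $\kappa\ge4+2\sqrt2$.*

*Proof.* Map the disc to the right half-plane by $\lambda=2(1-z)/\{\varepsilon(1+z)\}$, and put $F=((1+\varepsilon\lambda/2)^2,\lambda^2)^\top$. Writing $c^1,c^2$ for the entries of $c$, we have on the imaginary axis
$$s_c/s_*=\|F\|^2\big(|c^1/F_1|^2+|c^2/F_2|^2\big).$$
Let $\psi$ be the quadratic with zeros in the left half-plane, $\psi(0)=1$ and $|\psi|=\|F\|$ on the axis. As $\varepsilon\to0$, $F\to(1,\lambda^2)^\top$ and $\psi\to1+\sqrt2\lambda+\lambda^2$.

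The vector $h=\psi\,(c^1/F_1,c^2/F_2)^\top$ lies in $\mathcal N^+$ as a function of $z$. It satisfies $\|h\|^2\le\kappa$ on the boundary, hence everywhere. The Pick kernel $\{\kappa I-h(\lambda)h(\lambda')^*\}/(\lambda+\overline{\lambda'})$ is therefore positive semidefinite. Since $F^\top h=\psi$, so is the kernel
$$\frac{\kappa F(\lambda)^\top\overline{F(\lambda')}-\psi(\lambda)\overline{\psi(\lambda')}}{\lambda+\overline{\lambda'}}.$$
Evaluate it at the two points $e^{\pm\mathrm i\pi/4}$ and let $\varepsilon\to0$. At these points $F\to(1,\pm\mathrm i)^\top$ and $\psi\to2\pm2\mathrm i$. The limiting matrix has diagonal entries $(2\kappa-8)/\sqrt2$ and off-diagonal entries of modulus $4$. Positivity forces $\kappa\ge4+2\sqrt2$. ∎

## VI. Conclusions

The unbounded conflict between short-term and long-term stability comes from using constant weights. Once the weights are filters, the worst-case cost of operating in real time is exactly a factor two in variance for white, Gauss–Markov, flicker and random walk errors. Folding the offline filter attains this factor, and the filter can be learned without identifying the noise components. With quantization noise the worst-case cost is exactly $4+2\sqrt2$. With no model, the best constant weights at all scales can still be matched simultaneously up to an absolute constant.

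The best value of that last constant remains open. Theorem 4 is limited to Gaussian errors without quantization noise, and its dependence on $\varepsilon$ has not been optimized. The results are theoretical, and the filter has not been tested on hardware.

## References

[1] R. J. Vaccaro and A. S. Zaki, "Reduced-drift virtual gyro from an array of low-cost gyros," *Sensors*, vol. 17, 2017.

[2] Y. Zhang, D. A. Cucci, R. Molinari and S. Guerrier, "Scale-wise variance minimization for optimal virtual signals: An approach for redundant gyroscopes," arXiv:2106.15997, 2021.

[3] C. A. Greenhall, "Kalman plus weights: A time scale algorithm," *Proc. 33rd PTTI Meeting*, 2001.

[4] D. B. Percival and K. L. Senior, "A wavelet-based multiscale ensemble time-scale algorithm," *IEEE Trans. Ultrason., Ferroelectr., Freq. Control*, vol. 59, 2012.

[5] T. Ishizaki, T. Kawaguchi, Y. Yano and Y. Hanado, "Explicit ensemble mean clock synchronization for optimal atomic time scale generation," arXiv:2504.15540, 2025.

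[6] P. Dey, T. Kawaguchi, Y. Yano, Y. Hanado and T. Ishizaki, "Explicit ensemble mean synchronization for time scale generation with mixed atomic clock ensembles," arXiv:2605.24419, 2026.

[7] J. Capon, R. J. Greenfield and R. J. Kolker, "Multidimensional maximum-likelihood processing of a large aperture seismic array," *Proc. IEEE*, vol. 55, 1967.

[8] O. Sabag and B. Hassibi, "Regret-optimal filtering for prediction and estimation," arXiv:2101.10357, 2021.

[9] G. Goel and B. Hassibi, "Competitive control," arXiv:2107.13657, 2021.

[10] J. E. Wall, A. S. Willsky and N. R. Sandell, "On the fixed-interval smoothing problem," *Stochastics*, vol. 5, 1981.

[11] D. B. Percival and A. T. Walden, *Wavelet Methods for Time Series Analysis*. Cambridge Univ. Press, 2000.

[12] C. A. Greenhall, D. A. Howe and D. B. Percival, "Total variance, an estimator of long-term frequency stability," *IEEE Trans. Ultrason., Ferroelectr., Freq. Control*, vol. 46, 1999.

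[13] G. A. Kalyabin, "Best extension operators for Sobolev spaces on the half-line," *Funct. Anal. Appl.*, vol. 36, 2002.

[14] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.

[15] N. Wiener and P. Masani, "The prediction theory of multivariate stochastic processes, I," *Acta Math.*, vol. 98, 1957.

[16] M. Rosenblum, "A corona theorem for countably many functions," *Integral Equations Operator Theory*, vol. 3, 1980.

[17] V. A. Tolokonnikov, "Estimates in the Carleson corona theorem, ideals of the algebra $H^\infty$, a problem of Sz.-Nagy," *Zap. Nauchn. Sem. LOMI*, vol. 113, 1981.

[18] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

## Appendix: Proof of (13)

Fix $j$, write $L=L_j$, and take $a\in\mathbb R^p$ with $v_j\,a^\top Z(v_j)a=1$. Then $\hat q=v_j\,a^\top\hat Z_ja$ is the time average of $|a^\top W_{j,t}|^2$.

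*Bias.* The taper $h_k=\sqrt{2/L}\sin(\pi k/L)$, $0\le k\le L$, satisfies
$$\sum h_k^2=1,\qquad \sum(h_k-h_{k-1})^2=4\sin^2\{\pi/(2L)\}\le\pi^2/L^2 .$$
Let $h$ be its transfer function evaluated at $\theta-\theta_j$. Put $r=(v/v_j)^{1/2}$ and $\eta=\pi/(L\sqrt{v_j})\le\varepsilon/6$. The triangle inequality gives $|r-1|\le|1-e^{\mathrm i(\theta-\theta_j)}|/\sqrt{v_j}$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$\langle|h|^2\rangle=1,\quad\langle|h|^2(r-1)^2\rangle\le\eta^2,\quad|h|\le\sqrt L,\quad|h|\,|r-1|\le\eta\sqrt L .$$
By (12), the spectral density of $a^\top W_{j,t}$ lies between $|h|^2\min(1,r^2)$ and $|h|^2\max(1,r^2)$. It is therefore at most $L(1+\eta)^2\le2L$, and
$$|\mathbb E\hat q-1|\le\langle|h|^2|r^2-1|\rangle\le2\eta+\eta^2\le\varepsilon/2 .$$

*Fluctuation.* We have $L\le21\tau_{\max}/\varepsilon^2$, which is at most $T/2$ for large $A$. The joint covariance matrix of the real and imaginary parts of $(a^\top W_{j,t})_t$ has norm at most $2L$. Hence $\hat q=\sum_i\lambda_i\chi_i^2$ for independent standard normal variables $\chi_i$, with $0\le\lambda_i\le4L/T$ and $\sum\lambda_i\le2$.

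By [18, Lemma 1], for every $x>0$, with probability at least $1-2e^{-x}$,
$$|\hat q-\mathbb E\hat q|\le2\Big(x\sum_i\lambda_i^2\Big)^{1/2}+2x\max_i\lambda_i .$$
For a small absolute constant $c_0>0$ and $x=c_0\varepsilon^2T/L$, the right side is at most $\varepsilon/4$. Moreover, $x\ge c_0A\{p+\log(T/\alpha)\}/21$.

*Union bound.* The unit sphere of $\mathbb R^p$ has a $1/4$-net of at most $9^p$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net [19]. Apply this to $Z(v_j)^{-1/2}(\hat Z_j-\mathbb E\hat Z_j)Z(v_j)^{-1/2}$ and add the bias. Then (13) fails at index $j$ with probability at most $2\cdot9^pe^{-x}$.

Since $\tau_{\max}\ge1$, we have $T\ge A\varepsilon^{-4}$. Also $v_0\ge T^{-2}$, so the grid has at most $T^2$ points. The total failure probability is at most
$$2\cdot9^p\,T^2\exp\big[-c_0A\{p+\log(T/\alpha)\}/21\big],$$
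which is at most $\alpha$ when $A$ is a sufficiently large absolute constant. ∎
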